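# Linear convergence of ADMM to local minimizers in nonconvex low rank subspace clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Low rank subspace clustering with gross errors leads to minimizing a nonconvex spectral function $\Phi_\tau$ plus an $\ell_1$ term with weight $\gamma$. Jiang, Robinson, Vidal and You proved that the alternating direction method of multipliers (ADMM) has stationary limit points when its penalty satisfies $\rho>6\tau$. We show that the whole sequence converges for every $\rho\ge6\tau$ and that no smaller penalty has this guarantee. For almost every $D\times N$ data matrix, convergence is linear from every initialization. If also $\gamma>2\sqrt{\tau/\max\{D,N\}}$, then for almost every initialization the limit is a strong local minimizer. This bound on $\gamma$ is of optimal order. Neither the model nor the algorithm is modified, and no regularity of the stationary points is assumed. The main step is a dimension count showing that generic data make all stationary points nondegenerate.

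**Keywords** ADMM · Nonconvex · Subspace clustering · Error bound · Saddle points

## 1 Introduction

Face images and motion trajectories tend to concentrate near several subspaces of small dimension. Subspace clustering groups the columns of a data matrix $X\in\mathbb R^{D\times N}$ according to these unknown subspaces. When some entries are grossly corrupted, one standard approach first cleans $X$ by solving a nonconvex problem. We study which points the usual solver for this problem finds, and how fast it finds them.

### 1.1 Prior work on subspace clustering

Sparse subspace clustering [11] and low rank representation [19] write each data point as a combination of data points and cluster the resulting coefficients. Vidal and Favaro [22] proposed a nonconvex model, called LRSC, that estimates the coefficients and the clean data together. Jiang, Robinson, Vidal and You [14] proved that its spectral term has a Lipschitz gradient. Using [13], they deduced that ADMM has limit points and that all of them are stationary. They note that these points need not be minimizers, and they give no rate.

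### 1.2 ADMM in the nonconvex setting

The Kurdyka–Łojasiewicz (KL) technique [4] gives convergence of the whole ADMM sequence [12,17,21]. For LRSC, the bounds in [12,21] require $\rho>6\tau$. Themelis and Patrinos [21] show that their bound is tight over a general class of problems.

Linear rates are known if one assumes KL exponent $1/2$, an error bound, or a second-order condition [2,6,23]. The exponent has been computed for various models using polyhedral structure [18] or symmetry [15]. In LRSC, the spectral term is nonconvex and not piecewise quadratic, and the $\ell_1$ term breaks its symmetry.

Avoidance of strict saddle points [16] has been extended to splitting methods for smooth problems [20] and to damped methods for nonsmooth ones [3,9]. The closest result is due to Atenas [3]. It treats damped Douglas–Rachford splitting with a $C^2$ smooth term, assuming that every stationary point is a local minimizer or a strict saddle. That assumption holds after a generic linear function is added to the objective [9,10]. Generic data are a weaker resource: Sect. 4 shows that, for some parameters, LRSC has degenerate stationary points on an open set of data.

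### 1.3 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. For a set $S$ of positions, $\mathbb R^S$ is the space of matrices supported on $S$, and $P_S$ is the projection onto it. We put $\operatorname{sym}M=(M+M^T)/2$, and $M_+$ is the positive semidefinite part of a symmetric $M$. A null set has Lebesgue measure zero.

### 1.4 Review of LRSC and contributions of this paper

For $\tau,\gamma\in(0,\infty)$, LRSC minimizes $\|C\|_*+\frac\tau2\|A-AC\|^2+\gamma\|E\|_1$ subject to $X=A+E$ and $C=C^T$. Eliminating $C$ as in [22] leaves

$$\min_{A,E}\ \Phi_\tau(A)+\gamma\|E\|_1\quad\text{s.t.}\quad X=A+E,\tag{1}$$

where

$$\Phi_\tau(A)=\sum_i\phi(\sqrt\tau\,\sigma_i(A)),\qquad \phi(s)=\begin{cases}s^2/2,&0\le s\le1,\\ 1-1/(2s^2),&s>1.\end{cases}$$

Put $g=\gamma\|\cdot\|_1$ and $F(E)=\Phi_\tau(X-E)+g(E)$. A *KKT point* is a triple $(A,E,Y)$ with

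$$X=A+E,\qquad Y=\nabla\Phi_\tau(A)\in\partial g(E).$$

It is a *strong local minimizer* if $F(E')\ge F(E)+c\|E'-E\|^2$ for some $c>0$ and all $E'$ near $E$. Stationarity is measured by

$$\operatorname{res}(E)=\operatorname{dist}(0,\partial F(E))=\operatorname{dist}(\nabla\Phi_\tau(X-E),\partial g(E)).$$

We strengthen [14, Theorem 2] in three ways.

- For every $X$, ADMM converges whenever $\rho\ge6\tau$, and this range is exact. The new case is the endpoint, where the usual sufficient decrease estimate fails.
- For all $\tau,\gamma$ and almost every $X$, the function $F$ has KL exponent $1/2$ at every stationary point, isolated or not. Hence ADMM and the proximal gradient method converge linearly from every initialization.
- Suppose that
$$\gamma>2\sqrt{\tau/\max\{D,N\}}.\tag{2}$$
Then, for almost every $X$, there are finitely many KKT points, all nondegenerate, and ADMM converges to a strong local minimizer from almost every initialization. This becomes false if the constant $2$ is replaced by any number below $1$.

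Condition (2) holds for the parameters used in [14] for digits, for faces of 2 and 10 subjects, and for motion data with $\max\{D,N\}\ge57$. It fails in the experiment with 38 subjects.

### 1.5 Paper outline

Section 2 studies $\Phi_\tau$ and the KKT points of (1). Section 3 analyzes the two algorithms. Section 4 gives examples that limit further improvement, and Sect. 5 concludes.

## 2 Properties of the spectral function and of the KKT points

Multiplying $X,A,E$ by $\sqrt\tau$, dividing $Y,\gamma$ by $\sqrt\tau$, and dividing the penalty $\rho$ by $\tau$ reduces everything to $\tau=1$. We may also transpose. **In all lemmas and proofs, $\tau=1$ and $D\le N$**, and we write $\Phi=\Phi_1$.

By [14, Lemma 1 and Theorem 1], $\Phi$ has a $3$-Lipschitz gradient, given on a singular value decomposition (SVD) by

$$\nabla\Phi\Big(\sum_i\sigma_iu_iv_i^T\Big)=\sum_i y_iu_iv_i^T,\qquad y_i=\phi'(\sigma_i)=\min\{\sigma_i,\sigma_i^{-3}\}.$$

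In particular, $\|\nabla\Phi(A)\|_2\le1$. Extend $\phi'$ to an odd function and set $\mathcal D(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. Then $\mathcal D(\nabla\Phi(A))=\phi'(\mathcal D(A))$. Our first lemma uses this identity to refine the Lipschitz bound.

**Lemma 1** *Let $\Psi=\Phi+\frac32\|\cdot\|^2$, $B=\nabla\Psi(A')-\nabla\Psi(A)$ and $b=\langle B,A'-A\rangle$. Then*
$$\tfrac14\|B\|^2\le b\le4\|A'-A\|^2.$$
*On each bounded set, also $b\ge c\|A'-A\|^3$ for some $c>0$.*

*Proof* Let $\chi(s)=\phi'(s)+3s$. Take orthonormal eigenpairs $(\lambda_i,a_i)$ of $\mathcal D(A)$ and $(\mu_j,a_j')$ of $\mathcal D(A')$. Put $w_{ij}=\frac12(a_i^Ta_j')^2$, $s_{ij}=\mu_j-\lambda_i$ and $t_{ij}=\chi(\mu_j)-\chi(\lambda_i)$. Expanding in the two bases gives

$$\|A'-A\|^2=\sum w_{ij}s_{ij}^2,\qquad b=\sum w_{ij}s_{ij}t_{ij},\qquad\|B\|^2=\sum w_{ij}t_{ij}^2.$$

For $|s|\neq1$ we have $\min\{1,||s|-1|\}\le\chi'(s)\le4$. Hence $t_{ij}^2/4\le s_{ij}t_{ij}\le4s_{ij}^2$, and $s_{ij}t_{ij}\ge c'|s_{ij}|^3$ on bounded sets. Sum these inequalities, using Jensen's inequality and $\sum w_{ij}=(D+N)/2$ for the last one. □

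Fix a full SVD of $A$. Let $H$ be the self-adjoint operator on $\mathbb R^{D\times N}$ with the following eigenpairs.

| Eigenvector | Indices | Eigenvalue |
|---|---|---|
| $u_iv_j^T+u_jv_i^T$ | $i\le j\le D$ | $(y_i-y_j)/(\sigma_i-\sigma_j)$ |
| $u_iv_j^T-u_jv_i^T$ | $i<j\le D$ | $(y_i+y_j)/(\sigma_i+\sigma_j)$ |
| $u_iv_j^T$ | $i\le D<j$ | $y_i/\sigma_i$ |

A quotient $0/0$ is read as $1$ if $\sigma_i\le1$ and as $-3\sigma_i^{-4}$ otherwise. All eigenvalues lie in $(-3,1]$, and those in the last two rows are positive.

For $y>0$, let $U_y,V_y$ collect the vectors $u_i,v_i$ with $y_i=y$, in order of decreasing $\sigma_i$. Define

$$Q(W)=U_1\big(\operatorname{sym}(U_1^TWV_1)\big)_+V_1^T,$$

with $Q=0$ if $1$ is not a singular value of $A$. Note that $HQ(W)=Q(W)$.

**Lemma 2** *As $W\to0$,*
$$\nabla\Phi(A+W)=\nabla\Phi(A)+HW-4Q(W)+o(\|W\|).$$
*If $1$ is not a singular value of $A$, then $\Phi$ is analytic near $A$ and $H=\nabla^2\Phi(A)$.*

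*Proof* We use the directional derivative formula for a symmetric matrix function $f$ [7, Sect. 4]. In an eigenbasis, the block of the direction joining eigenvalues $\lambda\ne\mu$ is multiplied by $(f(\lambda)-f(\mu))/(\lambda-\mu)$. The diagonal block of $\lambda$ is mapped by the matrix function $f'(\lambda;\cdot)$.

Apply this to $f=\phi'$ and $\mathcal D(A)$, whose eigenvectors are $(u_i,\pm v_i)/\sqrt2$ and $(0,v_j)$ for $j>D$. The function $f$ is differentiable except at $\pm1$, and $f'(1;t)=t-4t_+$. This gives the directional derivative $HW-4Q(W)$. The remainder is uniform in the direction because $\nabla\Phi$ is Lipschitz. Analyticity follows from the Cauchy integral formula for matrix functions. □

Thus $\Phi$ degenerates in two ways. It is not twice differentiable at a unit singular value, and $H$ is singular when two different singular values have the same image under $\phi'$. We treat both cases together.

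**Definition 1** For $y\in(0,1)$, let $p_y$ and $q_y$ be the multiplicities of $y^{-1/3}$ and $y$ as singular values of $A$. Call $y$ *resonant* if $p_yq_y>0$. Call $1$ resonant if its multiplicity $n_1$ as a singular value of $A$ is positive. Set

$$\mathcal Z=\Big\{\sum_{y\text{ resonant}}U_yM_yV_y^T:\ M_y=M_y^T,\ \operatorname{tr}M_y=0\text{ for }y<1\Big\},\qquad\mathcal K=\ker H.$$

By the table, $\mathcal K$ consists of the elements of $\mathcal Z$ in which $M_1=0$ and every other $M_y$ has zero diagonal blocks of sizes $p_y$ and $q_y$. With sums over resonant $y<1$, put

$$\kappa=n_1+\sum(p_y+q_y),\qquad \delta=\dim\mathcal Z-2\dim\mathcal K=\frac{n_1(n_1+1)}2+\sum\frac{(p_y-q_y)^2+p_y+q_y-2}{2}.\tag{3}$$

Then $\kappa\le D$ and $\delta\ge0$. Moreover, $\delta=0$ forces $\kappa$ to be even.

We next define the exceptional data by a stratification argument in the spirit of [10]. The set

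$$\{(A,E,Y):Y=\nabla\Phi(A)\in\partial g(E)\}$$

is semialgebraic. Partition it into finitely many semialgebraic analytic manifolds, called strata, on each of which the signs of all the functions

$$E_{ij},\qquad\gamma-|Y_{ij}|,\qquad\sigma_i-1,\qquad\sigma_i-\sigma_j,\qquad y_i-y_j$$

are constant. The pattern of resonances is then constant on each stratum, as are the sets

$$S=\{(i,j):E_{ij}\ne0\}\ \subseteq\ \Omega=\{(i,j):|Y_{ij}|=\gamma\}.$$

Call a point *regular* if the map $(A,E,Y)\mapsto A+E$, restricted to its stratum, has surjective derivative there. Let $\mathcal N$ be the closure of the image of the nonregular points. This image is semialgebraic and, by Sard's theorem, null. Hence $\mathcal N$ is a closed semialgebraic null set that depends only on $D,N,\tau,\gamma$. For $X\notin\mathcal N$, every KKT point is regular.

**Lemma 3** *At a regular point, let $\mathcal Y$ be the space of components $\dot Y$ of the tangent vectors $(\dot A,\dot E,\dot Y)$ to the stratum. Then*

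*(a) if $W\in\mathbb R^S+\mathcal K$ and $P_SHW=0$, then $HW=0$;*

*(b) $\mathcal Y^\perp=\mathbb R^S+\mathcal K=\mathbb R^\Omega+\mathcal Z$.*

*Proof* Every tangent vector has $\dot E\in\mathbb R^S$ and $P_\Omega\dot Y=0$. Consider a curve in the stratum. First-order eigenvalue perturbation for $\mathcal D(Y)$ shows that the singular values of $Y$ starting at $y>0$ have as right derivatives the eigenvalues of $\operatorname{sym}(U_y^T\dot YV_y)$. For resonant $y$ these singular values remain equal, so this matrix is a multiple of the identity. For $y=1$ it is zero. Therefore

$$\mathcal Y\perp\mathbb R^\Omega+\mathcal Z.\tag{4}$$

In the same way $\operatorname{sym}(U_1^T\dot AV_1)=0$, so Lemma 2 gives $\dot Y=H\dot A$.

For $W$ as in (a), we obtain
$$\langle HW,\dot A+\dot E\rangle=\langle W,\dot Y\rangle+\langle P_SHW,\dot E\rangle=0.$$
By regularity, $\dot A+\dot E$ is arbitrary, which proves (a).

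Now let $W\perp\mathbb R^S+\mathcal K$. Then $W$ is in the range of $H$, so $W=H(\dot A+\dot E)=\dot Y+H\dot E$ for some tangent vector. Thus $P_SH\dot E=0$, and (a) gives $W=\dot Y\in\mathcal Y$. It follows that $\mathcal Y^\perp\subseteq\mathbb R^S+\mathcal K\subseteq\mathbb R^\Omega+\mathcal Z$, and (4) completes the proof. □

The first consequence is an error bound that holds for every $\gamma$. Fix a KKT point $(\bar A,\bar E,\bar Y)$. Given an orthogonal matrix $O_y$ for each resonant $y<1$, define

$$\Gamma W=\Big(I+\sum U_y(O_y-I)U_y^T\Big)\,W\,\Big(I+\sum V_y(O_y-I)V_y^T\Big)^T.$$

These maps form a compact group of linear isometries that preserve $\Phi$, commute with $\nabla\Phi$, and fix $\bar Y$. The orbit $\mathcal O$ of $\bar A$ is obtained by conjugating each block $\operatorname{diag}(y^{-1/3}I_{p_y},yI_{q_y})$. It is therefore a compact manifold contained in $\bar A+\mathcal Z$, with tangent space $\mathcal K$ at $\bar A$.

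**Lemma 4** *If the KKT point is regular, there is $C>0$ such that, for all $E$ near $\bar E$,*
$$\operatorname{dist}(X-E,\mathcal O)\le C\operatorname{res}(E),\qquad|F(E)-F(\bar E)|\le C\operatorname{res}(E)^2.$$

*Proof* If $\bar Y\notin\partial g(E)$, some nonzero entry of $E$ satisfies $\gamma\operatorname{sgn}E_{ij}\ne\bar Y_{ij}$. For such $E$ near $\bar E$, the residual is bounded away from zero and both claims are immediate.

So assume $\bar Y\in\partial g(E)$, and put $A=X-E$. Then

$$A-\bar A\in\mathbb R^\Omega,\qquad g(E)=\langle\bar Y,E\rangle,\qquad\operatorname{res}(E)\ge\|P_S(\nabla\Phi(A)-\bar Y)\|.$$

If the first claim fails, there are such points $A_n\to\bar A$ with $t_n=\operatorname{dist}(A_n,\mathcal O)>0$ and $P_S(\nabla\Phi(A_n)-\bar Y)=o(t_n)$. Let $\Gamma_n\bar A$ be a point of $\mathcal O$ nearest to $A_n$. Along a subsequence, $\Gamma_n$ tends to a map $\Gamma_\infty$ that fixes $\bar A$. Replacing $\Gamma_n$ by $\Gamma_n\Gamma_\infty^{-1}$, we may assume $\Gamma_n\to I$. We may also assume $(A_n-\Gamma_n\bar A)/t_n\to W$. Then

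$$\|W\|=1,\qquad W\perp\mathcal K,\qquad W\in\mathbb R^\Omega+\mathcal Z.$$

Put $W'=W-4Q(W)$. It also lies in $\mathbb R^\Omega+\mathcal Z$ and is orthogonal to $\mathcal K$. Lemma 2 gives

$$\frac{\nabla\Phi(A_n)-\bar Y}{t_n}=\Gamma_n\frac{\nabla\Phi(\Gamma_n^{-1}A_n)-\bar Y}{t_n}\longrightarrow HW'.$$

Hence $P_SHW'=0$. Lemma 3 yields $W'\in\mathcal K$, so $W'=0$. This means that $W=U_1MV_1^T$ with $M=4M_+$. Thus $W=0$, a contradiction.

Finally, $h=\Phi-\langle\bar Y,\cdot\rangle$ is constant on $\mathcal O$ and has zero gradient there. Therefore
$$|F(E)-F(\bar E)|=|h(A)-h(\bar A)|\le\tfrac32\operatorname{dist}(A,\mathcal O)^2.\qquad\square$$

The second consequence is that (2) excludes resonance. A multiple eigenvalue imposes traceless symmetric conditions on a family of matrices, and these are independent under Arnold's transversality hypothesis [1]. That hypothesis is not available here, because the entries of $Y$ in $\Omega$ are frozen. We instead show that a persistent resonance produces a sparse matrix that commutes with $Y$, and we count the equations this imposes.

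**Lemma 5** *If $\gamma^2N>4$, then no regular point has a resonant value.*

*Proof* Suppose that some stratum with $\kappa\ge1$ has a regular point.

*Step 1: a sparse matrix of rank $\kappa$.* Resonant values are positive singular values of $Y$ with constant multiplicities. Hence $\mathcal Z$ varies smoothly on the stratum. Among the regular points, which form an open subset, choose one that maximizes $r=\dim P_{\Omega^c}\mathcal Z$. Near this point $r$ is constant, so $\mathcal Z_\Omega=\mathcal Z\cap\mathbb R^\Omega$ is a smooth vector bundle. By Lemma 3(b),

$$\dim\mathcal Z_\Omega=\dim\mathcal Z-r,\qquad\mathcal Y\text{ has codimension }r\text{ in }\mathbb R^{\Omega^c},\qquad r\le\dim\mathcal K.\tag{5}$$

Take the element of $\mathcal Z$ with $M_1=I$ and $M_y=\operatorname{diag}(q_yI_{p_y},-p_yI_{q_y})$ for $y<1$. By Lemma 3(b), adding a suitable element of $\mathcal K$ gives a matrix $Z\in\mathcal Z_\Omega$. Its blocks for $y<1$ have the form

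$$\begin{pmatrix}q_yI&B_y\\B_y^T&-p_yI\end{pmatrix}.$$

They are nonsingular, since the Schur complement $-p_yI-B_y^TB_y/q_y$ is negative definite. So $Z$ has rank $\kappa$, the largest possible rank in $\mathcal Z$. Extend $Z$ to a smooth local section of $\mathcal Z_\Omega$. Its rank remains $\kappa$ nearby.

Let $\mathcal T$ be the tangent space at $Z$ to the manifold of matrices of rank $\kappa$. Every derivative $\dot Z$ of the section lies in $\mathcal T\cap\mathbb R^\Omega$. This space also contains $\mathcal Z_\Omega$, because the columns of any element of $\mathcal Z$ lie in the range of $Z$.

Choose a nonsingular $\kappa\times\kappa$ submatrix $Z_{11}$ of $Z$. Let $\mathcal C$ be the set of all positions in its $\kappa$ rows or its $\kappa$ columns, and put $m=|\mathcal C\cap\Omega|$. Nearby matrices of rank $\kappa$ satisfy $Z_{22}=Z_{21}Z_{11}^{-1}Z_{12}$, so their entries in $\mathcal C$ are local coordinates. Thus $P_{\mathcal C}$ is injective on $\mathcal T$, which gives

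$$\dim(\mathcal T\cap\mathbb R^\Omega)\le m,\qquad\mathcal T^\perp+\mathbb R^{\mathcal C}=\mathbb R^{D\times N}.\tag{6}$$

*Step 2: an upper bound.* Define the bilinear map

$$[Z,W]=(ZW^T-WZ^T,\ Z^TW-W^TZ).$$

At every point of the stratum, $[\,\cdot\,,Y]$ vanishes on $\mathcal Z$. Differentiating $[Z,Y]=0$ gives $[Z,\dot Y]=-[\dot Z,Y]$. Hence $[Z,\mathcal Y]$ is contained in the image of $\mathcal T\cap\mathbb R^\Omega$ under a linear map that vanishes on $\mathcal Z_\Omega$. By (5) and (6),

$$\dim[Z,\mathcal Y]\le m-\dim\mathcal Z+r.\tag{7}$$

*Step 3: a lower bound.* In its singular bases, $Z=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ nonsingular of order $\kappa$. The equation $[Z,W]=0$ forces $W_{12}=0$, $W_{21}=0$ and the symmetry of $\Sigma W_{11}^T$. So the linear map $[Z,\cdot\,]$ has rank at least

$$\nu=\kappa(D+N-2\kappa)+\tfrac12\kappa(\kappa-1)=\tfrac12\kappa(2D+2N-3\kappa-1).$$

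This map vanishes on $\mathcal T^\perp=\{W:ZW^T=0,\ Z^TW=0\}$. By (6), it therefore has the same rank on $\mathbb R^{\mathcal C}$. Deleting the $m$ coordinates in $\mathcal C\cap\Omega$ shows that $\dim[Z,\mathbb R^{\Omega^c}]\ge\nu-m$. By (5),

$$\dim[Z,\mathcal Y]\ge\nu-m-r.\tag{8}$$

*Step 4: comparison.* From (7), (8) and $r\le\dim\mathcal K$ we get $\nu+\delta\le2m$. Since $\|Y\|_2\le1$, each row and each column contains at most $d=\lfloor\gamma^{-2}\rfloor$ positions of $\Omega$. Thus $m\le d\min\{2\kappa,D\}$, and

$$\kappa(2D+2N-3\kappa-1)+2\delta\le4d\min\{2\kappa,D\}.\tag{9}$$

The hypothesis gives $4d\le N-1$. If $2\kappa\le D$, then (9) implies $2D+1\le3\kappa$, which is false. If $2\kappa>D$, then (9) can be written as

$$(2\kappa-D)(N-D)+(D-\kappa)(3\kappa-D+1)+(N-1-4d)D+2\delta\le0.$$

All four terms are nonnegative. Hence $\kappa=D=N=4d+1$ and $\delta=0$. But $\delta=0$ makes $\kappa$ even by (3), a contradiction. □

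These lemmas combine into the following description of problem (1).

**Theorem 1** *Fix $D,N,\tau,\gamma$, and let $X$ lie outside the closed null set $\mathcal N$.*

*(a) Near every stationary point $\bar E$, we have $|F(E)-F(\bar E)|\le C\operatorname{res}(E)^2$ for some $C$.*

*(b) If (2) holds, there are finitely many KKT points. At each of them, $\Phi_\tau$ is analytic, $S=\Omega$, and $P_S\nabla^2\Phi_\tau(\bar A)$ is nonsingular on $\mathbb R^S$. Either this operator has a negative eigenvalue, or the point is a strong local minimizer.*

*Proof* Part (a) is Lemma 4. Under (2), Lemma 5 excludes unit singular values and gives $\mathcal Z=\mathcal K=\{0\}$. Lemmas 2 and 3 then give analyticity, $S=\Omega$ and nonsingularity.

Since $S=\Omega$, nearby KKT points satisfy $E\in\mathbb R^S$ and $P_S\nabla\Phi(X-E)=P_S\bar Y$. The inverse function theorem shows that each KKT point is isolated, and a discrete semialgebraic set is finite.

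Finally, $S=\Omega$ gives $c>0$ such that, for small $W$,
$$F(\bar E+W)-F(\bar E)\ge\tfrac12\langle W,HW\rangle+c\|P_{S^c}W\|_1+o(\|W\|^2).$$
If $H$ is positive definite on $\mathbb R^S$, this implies quadratic growth. □

## 3 Algorithms for solving problem (1)

Section 3.1 applies Theorem 1 to ADMM, and Sect. 3.2 applies it to the proximal gradient method.

### 3.1 The ADMM algorithm

The augmented Lagrangian of (1) is

$$\mathcal L(A,E,Y)=\Phi_\tau(A)+g(E)+\langle Y,X-A-E\rangle+\tfrac\rho2\|X-A-E\|^2.$$

Let $\mathcal S_\epsilon$ denote entrywise soft thresholding. The method of [14] is as follows.

**Algorithm 1** Choose $A_0$, $Y_0$ and $\rho>0$. For $k=0,1,\dots$:

1. Set $E_{k+1}=\operatorname{argmin}_E\mathcal L(A_k,E,Y_k)=\mathcal S_{\gamma/\rho}(X-A_k+Y_k/\rho)$.
2. Choose $A_{k+1}\in\operatorname{argmin}_A\mathcal L(A,E_{k+1},Y_k)$.
3. Set $Y_{k+1}=Y_k+\rho(X-A_{k+1}-E_{k+1})$.

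Write $\Delta A_k=A_k-A_{k-1}$, and similarly for $E$ and $Y$. For $k\ge1$, the updates and their optimality conditions give

$$Y_k=\nabla\Phi(A_k),\qquad X-A_k-E_k=\Delta Y_k/\rho,\qquad G_k:=Y_k+\rho\Delta A_k\in\partial g(E_k).\tag{10}$$

In particular, if the iterates converge, their limit is a KKT point.

Put $\mathcal L_k=\mathcal L(A_k,E_k,Y_k)$. The next lemma refines the descent argument of [13,14]. At $\rho=6$, the decrease need not control $\|\Delta A_k\|^2$, and we compensate by averaging two consecutive steps.

**Lemma 6** *Let $\rho\ge6$. The iterates are bounded, and $\{\mathcal L_k\}_{k\ge1}$ is nonnegative and nonincreasing. Put $\varepsilon_k=(\mathcal L_{k-1}-\mathcal L_{k+1})^{1/2}$ for $k\ge2$. Then $\|\Delta E_k\|=O(\varepsilon_k)$ and $\|\Delta A_k\|=O(\varepsilon_k^{2/3})$, and there are matrices $\hat E_k$ with*

$$\|\hat E_k-E_k\|+\operatorname{res}(\hat E_k)=O(\varepsilon_k),\qquad|\mathcal L_k-F(\hat E_k)|=O(\varepsilon_k^2+\|\Delta A_k\|^2).\tag{11}$$

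*Proof* For $k\ge2$, set

$$B_k=\Delta Y_k+3\Delta A_k,\qquad b_k=\langle B_k,\Delta A_k\rangle,\qquad\beta_k=g(E_{k-1})-\langle G_k,E_{k-1}\rangle\ge0.$$

Since $g(E_k)=\langle G_k,E_k\rangle$, the update of $E$ lowers $\mathcal L$ by exactly $\beta_k+\frac\rho2\|\Delta E_k\|^2$. By strong convexity, the update of $A$ lowers it by at least $\frac{\rho-3}2\|\Delta A_k\|^2$. The update of $Y$ raises it by $\|\Delta Y_k\|^2/\rho$, and Lemma 1 gives

$$\|\Delta Y_k\|^2=\|B_k\|^2-6b_k+9\|\Delta A_k\|^2\le9\|\Delta A_k\|^2-2b_k.$$

Consequently,

$$\mathcal L_{k-1}-\mathcal L_k\ge\beta_k+3\|\Delta E_k\|^2+\tfrac{\rho-6}2\|\Delta A_k\|^2+\tfrac13b_k.\tag{12}$$

By (10) and the Lipschitz continuity of $\nabla\Phi$,

$$\tfrac{\rho-3}2\|X-A_k-E_k\|^2\le\mathcal L_k-F(E_k)\le\tfrac{\rho+3}2\|X-A_k-E_k\|^2.\tag{13}$$

Because $F\ge\gamma\|\cdot\|_1$, these estimates prove boundedness and $\mathcal L_k\ge0$. The bounds on $\Delta E_k$ and $\Delta A_k$ follow from (12) and Lemma 1. Also, (10) and (13) give $\mathcal L_k-F(E_k)=O(\|\Delta A_k\|^2)$.

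If $\rho>6$, then $\|\Delta A_k\|=O(\varepsilon_k)$, and (10) shows that $\hat E_k=E_k$ satisfies (11).

Let $\rho=6$, and put $\tilde A_k=(A_{k-1}+A_k)/2$. By (10),

$$X-E_k=\tilde A_k+B_k/6.\tag{14}$$

The matrices $B_k$, $B_{k+1}$ and $\Delta E_{k+1}$ are $O(\varepsilon_k)$, so $\Delta A_k+\Delta A_{k+1}=2(\tilde A_{k+1}-\tilde A_k)=O(\varepsilon_k)$. Therefore

$$\hat G_k:=\tfrac12(G_k+G_{k+1})=\tfrac12(Y_k+Y_{k+1})+O(\varepsilon_k).$$

Apply Lemma 1 to the two halves of the segment from $A_k$ to $A_{k+1}$. The two values of $b$ are nonnegative and sum to $b_{k+1}/2$, so $\nabla\Psi$ changes by $O(\varepsilon_k)$ over each half. As $\nabla\Psi-\nabla\Phi$ is linear, we conclude that $\hat G_k=\nabla\Phi(\tilde A_{k+1})+O(\varepsilon_k)$.

Let $\hat E_k$ agree with $E_k$ wherever $E_k$ and $E_{k+1}$ have the same nonzero sign, and let it be zero elsewhere. Then $\|\hat E_k-E_k\|\le\|\Delta E_{k+1}\|$. Both $G_k$ and $G_{k+1}$ belong to $\partial g(\hat E_k)$, and hence so does $\hat G_k$. By (14),
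$$\hat G_k=\nabla\Phi(X-\hat E_k)+O(\varepsilon_k),$$
which proves the first part of (11). For the second, expand $\Phi$ at $X-\hat E_k$ and use $g(\hat E_k)=\langle\hat G_k,\hat E_k\rangle$:

$$F(E_k)-F(\hat E_k)=g(E_k)-\langle\hat G_k,E_k\rangle+O(\varepsilon_k^2)=\tfrac12\beta_{k+1}+O(\varepsilon_k^2)=O(\varepsilon_k^2).\qquad\square$$

Convergence now follows by adapting the summation argument of [4].

**Lemma 7** *Let $\rho\ge6$. The iterates converge to a KKT point. If $X\notin\mathcal N$, they converge R-linearly.*

*Proof* Let $F_*=\lim\mathcal L_k$ and $\ell_k=\mathcal L_k-F_*$. Since $\varepsilon_k\to0$, Lemma 6 shows that the limit points of $\{\hat E_k\}$ form a compact set of stationary points on which $F=F_*$.

The function $F$ is continuous and semialgebraic. By [5, Theorem 3.1], near each of these points it satisfies $|F-F_*|^\theta\le C\operatorname{res}$ for some $\theta<1$. By compactness, a single $C$ and a single $\theta\in[3/4,1)$ serve at $\hat E_k$ for all large $k$. Lemma 6 then gives

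$$\ell_{k-1}\le\ell_k+\varepsilon_k^2=O(\varepsilon_k^{1/\theta}+\varepsilon_k^2+\|\Delta A_k\|^2)=O(\varepsilon_k^{1/\theta}).\tag{15}$$

If $\ell_{k-1}=0$, then $\varepsilon_k=0$. Otherwise, concavity yields

$$\ell_{k-1}^{1-\theta}-\ell_{k+1}^{1-\theta}\ge(1-\theta)\ell_{k-1}^{-\theta}\varepsilon_k^2\ge c\,\varepsilon_k.$$

Hence $\sum\varepsilon_k<\infty$ and $E_k$ converges. Since $\Delta Y_k\to0$, (10) shows that the iterates converge to a KKT point $(\bar A,\bar E,\bar Y)$.

Now let $X\notin\mathcal N$. We claim that $\|\Delta A_k\|=O(\varepsilon_k)$. For $\rho>6$ this follows from (12). For $\rho=6$, Lemma 4, (11) and (14) give $\tilde A_k=\Gamma_k\bar A+O(\varepsilon_k)$ for suitable $\Gamma_k$. Put $W_k=\frac12\Gamma_k^{-1}\Delta A_k$, which tends to zero. By Lemma 2,

$$\begin{aligned}\Gamma_k^{-1}B_k&=\nabla\Psi(\bar A+W_k)-\nabla\Psi(\bar A-W_k)+O(\varepsilon_k)\\&=2(H+3I-2\Pi)W_k+o(\|W_k\|)+O(\varepsilon_k).\end{aligned}$$

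Here $\Pi W=Q(W)-Q(-W)$ is the orthogonal projection onto $\{U_1MV_1^T:M=M^T\}$. On this space $H$ is the identity, and all eigenvalues of $H$ exceed $-3$. So $H+3I-2\Pi$ is positive definite, and the claim follows from $B_k=O(\varepsilon_k)$.

By the claim and Lemma 4, (15) holds with $\theta=1/2$. That is, $\ell_{k-1}\le C(\ell_{k-1}-\ell_{k+1})$ for large $k$. Thus $\ell_k$ and $\varepsilon_k$ decay geometrically, and so do $\Delta A_k$, $\Delta E_k$ and $\Delta Y_k$. □

It remains to exclude saddle points. By *almost every initialization* we mean both of the following: almost every pair $(A_0,Y_0)$, and almost every $A_0$ with $Y_0=\nabla\Phi_\tau(A_0)$.

We follow the stable manifold approach of [9,16]. As in [8], invertibility of the iteration is replaced by nonsingularity almost everywhere. For every $\rho>0$, the iterates satisfy

$$\rho A_{k+1}+\nabla\Phi(A_{k+1})=\Lambda(A_k,Y_k),\qquad\Lambda(A,Y):=\rho X+Y-\rho\,\mathcal S_{\gamma/\rho}(X-A+Y/\rho).\tag{16}$$

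Each entry of $\Lambda(A,Y)$ equals $\rho X_{ij}+Y_{ij}$ if the thresholded entry is zero, and $\rho A_{ij}\pm\gamma$ otherwise.

**Lemma 8** *Let $\rho>0$ and let $\mathcal B$ be a null set. For almost every initialization, $A_k\notin\mathcal B$ for all $k\ge1$.*

*Proof* We first show that all principal minors of $\nabla^2\Phi(A)$, in the standard basis, are nonzero for almost every $A$. They are analytic on the open set of full measure where $1$ is not a singular value. Every component of this set contains a diagonal matrix, because the SVD factors can be taken in the connected groups $SO(D)$ and $SO(N)$ if signed diagonal entries are allowed.

At a diagonal matrix with distinct positive $\sigma_i$, the operator $H$ is block diagonal. Its $1\times1$ blocks are $\phi''(\sigma_i)$ and $y_i/\sigma_i$, which are nonzero. Its block on the positions $(i,j),(j,i)$ has diagonal entries and determinant equal to

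$$\frac{\sigma_iy_i-\sigma_jy_j}{\sigma_i^2-\sigma_j^2}\qquad\text{and}\qquad\frac{y_i^2-y_j^2}{\sigma_i^2-\sigma_j^2},$$

respectively. The functions $\phi'(s)$ and $s\phi'(s)$ are at most two-to-one for $s>0$, so a small change of the diagonal makes all these numbers nonzero. Thus no principal minor vanishes identically on a component, and its zero set is null.

Since $\rho I+\nabla\Phi$ is Lipschitz, it maps null sets to null sets. The map $\Lambda$ is pieced together from finitely many surjective affine maps, so preimages of null sets under $\Lambda$ are null. The same holds for $A\mapsto\Lambda(A,\nabla\Phi(A))$. Indeed, its finitely many pieces have Jacobians $\rho P_T+P_{T^c}\nabla^2\Phi(A)$ for sets $T$ of positions, and so they are local diffeomorphisms almost everywhere. Apply these facts to (16) inductively and take the union over $k$. □

**Lemma 9** *Let $\rho>0$. Consider a KKT point at which $S=\Omega$, $1$ is not a singular value of $\bar A$, and $\rho I+H$ is invertible. Suppose that*
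$$J=(\rho I+H)^{-1}(\rho P_S+P_{S^c}H)$$
*has an eigenvalue of modulus greater than $1$. Then, for almost every initialization, the iterates do not converge to this point.*

*Proof* Since $S=\Omega$, the thresholding pattern in (16) is constant near $(\bar A,\bar Y)$. By the inverse function theorem, any run converging to the point eventually satisfies $A_{k+1}=\mathcal F(A_k)$. Here $\mathcal F$ is a fixed smooth map with $\mathcal F(\bar A)=\bar A$ and derivative $J$ at $\bar A$.

Split the space into the invariant subspaces $\mathcal V_s$ and $\mathcal V_u$ of $J$ belonging to eigenvalues of modulus at most $1$ and greater than $1$. Choose $\eta>0$ and norms with $|Jw|\le(1+\eta)|w|$ on $\mathcal V_s$ and $|Jw|\ge(1+3\eta)|w|$ on $\mathcal V_u$. In the maximum of these norms, $\mathcal F-J$ is $\eta$-Lipschitz on a small ball around $\bar A$.

Let $\mathcal B$ be the set of points whose forward orbits stay in this ball. Suppose that the difference $w$ of two distinct points of $\mathcal B$ satisfies $|w_u|\ge|w_s|$. The difference $w^+$ of their images then satisfies
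$$|w_u^+|\ge(1+2\eta)|w_u|\ge|w_s^+|.$$
Iterating makes the difference unbounded, which is impossible. Hence $\mathcal B$ is a Lipschitz graph over a subset of the proper subspace $\mathcal V_s$, and so it is null. Every run converging to the point enters $\mathcal B$, and Lemma 8 applies. □

We can now prove the main result.

**Theorem 2** *Fix $D,N,\tau,\gamma$, let $\mathcal N$ be the closed null set of Theorem 1, and run Algorithm 1 with any $\rho\ge6\tau$.*

*(a) For every $X$ and every initialization, $(A_k,E_k,Y_k)$ converges to a KKT point of (1).*

*(b) For every $X\notin\mathcal N$ and every initialization, the convergence is R-linear.*

*(c) If $X\notin\mathcal N$ and $\gamma>2\sqrt{\tau/\max\{D,N\}}$, then $E_k$ has the support and signs of its limit after finitely many iterations. For almost every initialization, the limit is a strong local minimizer of (1).*

*Proof* Parts (a) and (b) are Lemma 7. In (c), Theorem 1 gives $S=\Omega$ at the limit. The entries of $\bar E+\bar Y/\rho$ therefore have modulus above $\gamma/\rho$ on $S$ and below $\gamma/\rho$ off $S$. This proves the claim on supports and signs.

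Consider one of the finitely many KKT points that are not strong local minimizers. By Theorem 1, $H$ has a direction of negative curvature in $\mathbb R^S$. The self-adjoint operator

$$H+\rho tP_S+\rho t^{-1}P_{S^c}$$

thus has a negative eigenvalue for small $t>0$, while it is positive definite at $t=1$. For some $t\in(0,1)$ it has a null vector $W\ne0$. Reading the equation on $S$ and on $S^c$ gives

$$(\rho I+H)W=(1-t)(\rho P_S+P_{S^c}H)W.$$

So $J$ has the eigenvalue $1/(1-t)>1$, and Lemma 9 excludes this limit for almost every initialization. □

### 3.2 The proximal gradient algorithm

In the variable $E=X-A$, the second method of [14] reads

$$E_{k+1}=\mathcal S_{\alpha\gamma}\big(E_k+\alpha\nabla\Phi_\tau(X-E_k)\big).\tag{17}$$

It is shown there to have stationary limit points for $\alpha<2/(3\tau)$. The first claim below is a standard consequence of the KL property. The second uses Theorem 1.

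**Corollary 1** *For $0<\alpha<2/\tau$, every sequence (17) converges to a stationary point of $F$. If $X\notin\mathcal N$, the convergence is R-linear.*

*Proof* Lemma 1 implies $\Phi(A+W)\le\Phi(A)+\langle\nabla\Phi(A),W\rangle+\frac12\|W\|^2$. Also, $\nabla\Phi(X-E_{k-1})-\Delta E_k/\alpha\in\partial g(E_k)$. Together with the convexity of $g$, these facts give

$$F(E_{k-1})-F(E_k)\ge\big(\tfrac1\alpha-\tfrac12\big)\|\Delta E_k\|^2,\qquad\operatorname{res}(E_k)\le\big(\tfrac1\alpha+3\big)\|\Delta E_k\|.$$

The argument of Lemma 7 now applies with $\mathcal L_k=F(E_k)$, $\hat E_k=E_k$ and $\|\Delta A_k\|=\|\Delta E_k\|=O(\varepsilon_k)$. □

## 4 Sharpness of the conditions

We first show that $6\tau$ is the exact penalty threshold for LRSC itself, in every dimension.

**Proposition 1** *Let $0<\rho<6\tau$ and $\gamma>\sqrt\tau$. For every $X$ in a nonempty open set, Algorithm 1 fails to converge from almost every initialization.*

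*Proof* Since $\|\nabla\Phi(A)\|_2\le1<\gamma$, the only KKT point is $(X,0,\nabla\Phi(X))$, and $S=\Omega=\emptyset$ there. Take $X$ of rank one, with singular value $\sigma>1$ chosen so that $h=3\sigma^{-4}$ satisfies $h>\rho/2$ and $h\ne\rho$. The only negative eigenvalue of $H$ is $-h$. Hence $\rho I+H$ is invertible, and $J$ has the eigenvalue $-h/(\rho-h)$, whose modulus exceeds $1$. These properties persist near $X$, so Lemma 9 applies. □

The next example shows that a condition such as (2) is needed.

**Proposition 2** *Let $\Xi\in\{\pm1\}^{D\times N}$, $\gamma=\sqrt\tau/\|\Xi\|_2$ and $\rho\ge6\tau$. For nonempty open sets of data and of initializations, Algorithm 1 converges to a point that is not a local minimizer.*

*Proof* Put $\bar A=\gamma\Xi$, so that $\|\bar A\|_2=1$ and $\gamma\le1$. Let $\Xi_{ij}X_{ij}>2$ for all $i,j$, and suppose $\|A_k\|_2,\|Y_k\|_2<1$. Then
$$\Xi_{ij}(X-A_k+Y_k/\rho)_{ij}>5/6>\gamma/\rho,$$
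so $\Lambda(A_k,Y_k)=\rho A_k+\bar A$. The gradient $\nabla\Phi$ is the identity on the spectral unit ball. Hence the unique solution of (16) is

$$A_{k+1}=Y_{k+1}=\frac{\rho A_k+\bar A}{\rho+1},$$

which again has spectral norm below $1$. Thus $A_k\to\bar A$ whenever $\|A_0\|_2,\|Y_0\|_2<1$.

Let $u,v$ be leading singular vectors of $\bar A$. For small $t>0$,
$$F(X-\bar A-tuv^T)-F(X-\bar A)=\phi(1+t)-\phi(1)-t<0.\qquad\square$$

If $n=\max\{D,N\}$ is a power of two, a $D\times N$ submatrix of a Hadamard matrix of order $n$ has $\|\Xi\|_2=\sqrt n$. Convergence to local minimizers then fails at $\gamma=\sqrt{\tau/n}$, which is half of the bound in (2). For arbitrary $n$, using the next power of two gives a failure at some $\gamma>\sqrt{\tau/(2n)}$.

Finally, stationary points need not be isolated when (2) fails. Let $\tau=1$, let $\Xi$ be a $2\times2$ Hadamard matrix, and suppose $y=\sqrt2\gamma<1$. For every rank one orthogonal projector $P$, the matrix
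$$A=\tfrac1{\sqrt2}\,\Xi\,\big(y^{-1/3}P+y(I-P)\big)$$
satisfies $\nabla\Phi(A)=\gamma\Xi$. Every $X$ with $\Xi_{ij}X_{ij}>y^{-1/3}$ for all $i,j$ therefore has a circle of KKT points. Theorem 2(b) still applies to almost all such data.

## 5 Conclusions

ADMM for the LRSC model converges for all instances exactly when $\rho\ge6\tau$, and it converges linearly for almost all data. Under (2), generic data and a random initialization lead to a strong local minimizer. An arbitrarily small random perturbation of the initialization $A_0=X$ used in [14] suffices. For the unperturbed choice, we obtain linear convergence but do not prove local minimality.

The rate constants depend on the instance, and we make no claim of global optimality. The best universal constant in (2) lies between $1$ and $2$, and its exact value remains open.

## References

1. Arnold, V.I.: Modes and quasimodes. Funct. Anal. Appl. **6** (1972)
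2. Atenas, F.: Understanding the Douglas–Rachford splitting method through the lenses of Moreau-type envelopes. arXiv:2303.16394
3. Atenas, F.: Splitting methods for nonconvex optimisation: convergence and saddle point avoidance through shadow sequences. arXiv:2512.20433
4. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137** (2013)
5. Bolte, J., Daniilidis, A., Lewis, A.: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. **17** (2007)
6. Boţ, R.I., Nguyen, D.-K.: The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. Math. Oper. Res. **45** (2020)
7. Chen, X., Qi, H., Tseng, P.: Analysis of nonsmooth symmetric-matrix-valued functions with applications to semidefinite complementarity problems. SIAM J. Optim. **13** (2003)
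8. Cheridito, P., Jentzen, A., Rossmannek, F.: Gradient descent provably escapes saddle points in the training of shallow ReLU networks. J. Optim. Theory Appl. **203** (2024)
9. Davis, D., Drusvyatskiy, D.: Proximal methods avoid active strict saddles of weakly convex functions. Found. Comput. Math. **22** (2022)
10. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26** (2016)
11. Elhamifar, E., Vidal, R.: Sparse subspace clustering: algorithm, theory, and applications. IEEE Trans. Pattern Anal. Mach. Intell. **35** (2013)
12. Guo, K., Han, D., Wu, T.: Convergence of alternating direction method for minimizing sum of two nonconvex functions with linear constraints. Int. J. Comput. Math. **94** (2017)
13. Hong, M., Luo, Z.-Q., Razaviyayn, M.: Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. SIAM J. Optim. **26** (2016)
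14. Jiang, H., Robinson, D.P., Vidal, R., You, C.: A nonconvex formulation for low rank subspace clustering: algorithms and convergence analysis. Comput. Optim. Appl. **70**, 395–418 (2018)
15. Josz, C., Ouyang, W.: Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553
16. Lee, J.D., Simchowitz, M., Jordan, M.I., Recht, B.: Gradient descent only converges to minimizers. In: Conference on Learning Theory (2016)
17. Li, G., Pong, T.K.: Global convergence of splitting methods for nonconvex composite optimization. SIAM J. Optim. **25** (2015)
18. Li, G., Pong, T.K.: Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. **18** (2018)
19. Liu, G., Lin, Z., Yan, S., Sun, J., Yu, Y., Ma, Y.: Robust recovery of subspace structures by low-rank representation. IEEE Trans. Pattern Anal. Mach. Intell. **35** (2013)
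20. Liu, Y., Yin, W.: An envelope for Davis–Yin splitting and strict saddle-point avoidance. J. Optim. Theory Appl. **181** (2019)
21. Themelis, A., Patrinos, P.: Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. SIAM J. Optim. **30** (2020)
22. Vidal, R., Favaro, P.: Low rank subspace clustering (LRSC). Pattern Recognit. Lett. **43** (2014)
23. Xie, X., Yang, L., Li, Q.: Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751
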